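# Computational universality of selection and crossover on epistatic cost functions of bounded order

Claude

*Autonomous unpublished manuscript*

## Abstract

This work compares the computational cost of selection and crossover with that of unrestricted computation. A *pedigree* is a fixed wiring of three operations on $N$-dimensional binary states: drawing a random state, crossing two states uniformly, and keeping the better of two states. It has no controller, and the cost function enters only through the third operation. We consider Gaussian cost functions of fixed order $K\ge2$ whose top order carries a constant share of the variance and whose nonzero coefficients have standard deviation at least $N^{-K}$. It is proved that any Boolean circuit with $T$ gates that approaches the global minimum with high probability can be converted into a pedigree with $N^CT$ operations. The loss in accuracy is an arbitrarily small fixed fraction of the minimum, on which $C$ depends. Consequently, the best base $\lambda$ of the cost $\lambda^N$ is the same for pedigrees as for all circuits, for both approximate and exact global minima. The mechanism is the inferiority of hybrids between unrelated favorable states, which turns repeated backcrossing into a switch. The construction extends to cost functions with a deterministic part. On one such third-order function, a polynomial-size pedigree approaches the global minimum, whereas every fixed wiring of selection and bitwise mutation at rates up to $1/2$ needs exponential size.

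## 1 Introduction

Sexual populations adapt by two simple operations: genomes are shuffled in pairs, and better genomes displace worse ones. Optimization algorithms have memory, arithmetic and conditional branching. A basic question about evolution as a search strategy is how much is lost by doing without these.

Isomura [1] studied this question for random polynomials on $N$ binary variables. He selected two parents from random samples and then selected among their offspring. Under approximations, he estimated that this finds an approximate global minimum in $\lambda^N$ steps with $\lambda<2$. He also argued that two parents are better than many, and proposed adding gradient descent. This leaves open how small $\lambda$ can be when the two operations are iterated, and whether any further operation helps.

This work shows that, for Gaussian cost functions of fixed order $K\ge2$ satisfying condition (1) below, no further classical operation lowers $\lambda$. A fixed wiring of two-parent crossovers and pairwise selections matches any algorithm, up to a small loss in accuracy, with polynomial overhead (Theorems 4 and 5). Combined with results of Montanari [2] and Lopatto [3], this replaces the exponential cost by a polynomial one for the second-order function of [1]. These statements follow from a simulation theorem for a wider class of functions (Theorem 3). That theorem also lets a pedigree cross a macroscopic fitness valley, although every selection keeps the better state (Theorem 6). The pedigrees are compiled from the algorithms they simulate, and no claim is made about standard genetic algorithms.

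The earlier universality results known to us obtain their logic from a component that can be designed. In the work of Pudlák [4] and of Arora, Rabani and Vazirani [5], this is the rule of inheritance. In the theory of evolvability [6–8], it is the mutation or recombination algorithm. For Meyerson, Qiu and Miikkulainen [9], it is the map from genotype to phenotype. In unbiased black-box complexity [10], an unrestricted controller chooses the parents. Here the operators, the encoding and the cost function are all given. Only the wiring is chosen, and it is chosen before the cost function is drawn.

The logic instead comes from an effect calculated in [1]: the offspring of two unrelated favorable states keep only a fraction $2^{1-K}$ of their parents' advantage. A mediocre state can therefore resist invasion by a much better one. Selection against hybrids is a familiar source of bistability in population genetics [11]. We use it to build logic gates, which are made reliable by von Neumann's method [12]. The pedigree then reads its own genotypes, runs the algorithm, and breeds the answer.

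## 2 Methods

### 2.1 System and cost function

States belong to $X=\{-1,1\}^N$. Flipping coordinate $j$ of $x$ gives its *neighbor* $x^j$. The cost function is
$$F(x)=\sum_{1\le |S|\le K}a_Sx_S,\qquad x_S=\prod_{i\in S}x_i,$$
where $K\ge2$ is fixed and $N$ is large. We call $F$ a *Gaussian cost function* if the $a_S\sim\mathcal N[0,\sigma_{|S|}^2]$ are independent and, for a fixed $\gamma>0$,
$$\sum_{\alpha\le K}\binom N\alpha\sigma_\alpha^2=1,\qquad \binom NK\sigma_K^2\ge\gamma,\qquad \sigma_\alpha=0\ \text{ or }\ \sigma_\alpha\ge N^{-K}. \tag{1}$$
This includes the $K$-th order functions of [1], for which $\sigma_1=\dots=\sigma_K$. The global minimum is of order $-\sqrt N$.

We work with the *fitness* $H=-\sqrt N F$, extended multilinearly to $[-1,1]^N$. Let $H_K$ be its part of order $K$, and let $V$ be the sum of the squared coefficients of $H_K$. A random cost function is *$L$-regular* if it satisfies (R3) and, with probability $1-o(1)$, also (R1) and (R2).

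- **(R1)** $\|\nabla H\|\le L\sqrt N$ and $\|\nabla^2H\|_{\rm op}\le L$ throughout $[-1,1]^N$.
- **(R2)** $V\ge N/L$.
- **(R3)** For some $1\le\alpha\le K$, $F=F'+N^{-L}\sum_{|S|=\alpha}w_Sx_S$, where the $w_S$ are independent standard normal variables, independent of $F'$.

Condition (R2) requires epistasis, and (R3) breaks ties. Regularity persists when $L$ increases, so we take $L\ge K+6$ to be an integer.

Gaussian cost functions are regular. By the usual net argument, the order-$\alpha$ coefficient tensor of $H$ has norm $O(N^{1-\alpha/2})$ as a multilinear form, which gives (R1). The other two conditions follow from (1).

We use the following inequality [13, Theorem 6.7]. If $x$ has independent coordinates and $\sum_j(f(x)-f(x^j))^2\le v$ everywhere, then
$$\mathrm{Prob}\big[|f-\mathrm Ef|\ge t\big]\le 2e^{-t^2/2v}. \tag{2}$$
For a multilinear $f$ satisfying (R1), we have $\mathrm Ef(x)=f(\mathrm Ex)$ and can take $v=4L^2N$.

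### 2.2 Pedigrees and their computational cost

A *pedigree* is a list of nodes, each holding a state. There are three kinds of node.

- A *founder* is a fresh uniform random state.
- $\mathrm{cross}(x,y)$ takes each coordinate from $x$ or $y$ by an independent fair coin.
- $\mathrm{best}(x,y)$ equals $x$ if $F(x)\le F(y)$, and $y$ otherwise.

Here $x$ and $y$ are earlier nodes, and a node may be used many times. The last node is the output. The computational cost, or *size*, is the number of nodes. The algorithm of [1] is an example. The wiring may be drawn at random, independently of $F$. For a given distribution of $F$, it can then be frozen by averaging.

Let $p=2^{-k}$. Starting from $y$ and crossing $k$ times in succession with $x$ gives a state $\mathrm{mix}_p(x,y)$. It takes each coordinate from $y$ independently with probability $p$.

Let $\mathcal L_p(x,y)$ list $x$ and $N/p$ independent copies of $\mathrm{mix}_p(x,y)$. Define $\mathcal L_p(x)$ in the same way, with a fresh founder as $y$ in each copy. As sets,
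$$\mathcal L_p(x,y)=\{x\}\cup\{x^j:y_j\ne x_j\},\qquad \mathcal L_p(x)=\{x,x^1,\dots,x^N\}. \tag{3}$$
Each identity fails with probability at most $N^3p+Ne^{-N/2}$. The first term bounds the chance of a double flip, and the second that of a missed coordinate.

### 2.3 Algorithms to be simulated

A *symmetry* $g$ of $X$ permutes coordinates and changes their signs. The three operations commute with symmetries, so we hide the names of the coordinates from the algorithm as well.

A *survey* of a cost function consists of $N^L$ independent uniform states, all their neighbors, and the outcomes of all cost comparisons among these states. A *solver* is a Boolean circuit, possibly drawn at random, that receives a survey of $F\circ g$ for a uniform symmetry $g$. It returns a state $\hat z$ and estimates of the order-$K$ coefficients of $F\circ g$.

Given $F$ and a threshold $\theta$, a run *succeeds* if every estimate is within $N^{-K-4}$ and $z=g\hat z$ satisfies $F(z)\le\theta$. The solver *attains $\theta$ on $F$* if a run succeeds with probability at least $N^{-L}$. Section 4.1 shows that, for Gaussian cost functions, any algorithm reading the coefficients yields a solver.

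## 3 Theory on the computational cost of pedigrees

Fix $F$ satisfying (R1) and (R2). Fix also a power $\kappa\le1/4$ of $1/2$, and put $d=L+15$. Constants depend only on $K,L,\kappa$. Each construction uses fresh coins, so its error bound holds conditionally on its inputs.

### 3.1 Distribution of the offspring of favorable states

Take a center $m$ with $\|m\|_\infty\le1-\kappa$ and a height $0\le h\le N^{2/3}$. To sample from $\nu(m,h)$, draw a uniform $v\in X$, and then draw the coordinates of $x$ independently with means
$$m_i+\frac\kappa2v_i+\big[\beta\,\partial_iH_K(v)\big],\qquad \beta=\frac{h}{K(\kappa/2)^{K-1}V}. \tag{4}$$
The bracket truncates to $[-\kappa/4,\kappa/4]$, and $\beta=O(N^{-1/3})$.

By interpolation, $H_K(x)$ is a fixed linear combination of $K+1$ functions $H(t_jx)$ with $t_j\in[0,1]$. Hence $H_K$ satisfies (R1) with another constant. Two properties of $\nu$ follow.

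*Stability.* Changing each order-$K$ coefficient of $F$ by at most $N^{-K-4}$ changes each mean in (4) by $O(N^{-4})$. It therefore changes $\nu(m,h)$ by $O(N^{-3})$ in total variation.

*Comparison with founders.* If $m=0$ and the bracket is omitted, $x$ is uniform. Given $v$, including the bracket produces a likelihood ratio with second moment at most $\exp(2\beta^2\|\nabla H_K(v)\|^2)$. Thus
$$\mathrm E_X\Big[\Big(\frac{d\nu(0,h)}{d\,\mathrm{unif}}\Big)^2\Big]\le e^{Ch^2/N}. \tag{5}$$

We now calculate the fitness of mixtures. Put $r=\sqrt{N\log N}$. Each error $O(r)$ below comes from (2) and holds except with probability $N^{-d-1}$.

Let $x\sim\nu(m,h)$ and $Q(x)=H(sx+w)$, where $0\le s\le1$ and $\|w\|_\infty\le1-s$. Then $Q$ satisfies (R1), and its top part is $s^KH_K$. Each $\partial_iH_K$ has mean zero and a gradient of bounded norm. By (2), no truncation occurs in (4), except with probability $e^{-cN^{2/3}}$. Writing $u=m+\kappa v/2$, concentration given $v$ and Taylor's formula yield
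$$Q(x)=Q(u)+\beta W(v)+O(\beta^2N)+O(r),\qquad W(v)=\langle\nabla Q(u),\nabla H_K(v)\rangle .$$
Moreover, $Q(u)=Q(m)+O(r)$.

As a polynomial in $v$, the degree-$(K-1)$ part of $\partial_iQ(u)$ is $s^K(\kappa/2)^{K-1}\partial_iH_K(v)$. Since $\mathrm E\|\nabla H_K(v)\|^2=KV$, orthogonality gives $\beta\,\mathrm EW=s^Kh$. By multilinearity,
$$W(v^j)-W(v)=-\kappa v_j(\nabla^2Q\,\nabla H_K)_j-2v_j(\nabla^2H_K\,\nabla Q)_j+2\kappa(\nabla^2Q\,\nabla^2H_K)_{jj},$$
with derivatives of $Q$ taken at $u$ and those of $H_K$ at $v$. The squares of these differences sum to $O(N)$, so $W=\mathrm EW+O(r)$. We conclude that
$$H(sx+w)=H(sm+w)+s^Kh+O(r), \tag{6}$$
where the implied constant does not depend on $h$.

Next take at most four independent *ancestors* $x_i\sim\nu(m_i,h_i)$ with $\|m_i-m\|\le1$. Let $s$ be a fixed probability vector. A *descendant with ancestry $s$* is a state that, given the ancestors, has independent coordinates and mean $\sum_is_ix_i$. Each ancestor is itself a descendant.

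Consider $H((1-t)y+ty')$ for conditionally independent descendants $y,y'$. By (2), replacing $y$ and then $y'$ by their conditional means costs $O(r)$. We then apply (6) to one ancestor at a time. Replacing the resulting average of the $m_i$ by $m$ costs $O(\sqrt N)$, as does flipping a coordinate of $y$ or $y'$. The total error is a polynomial of degree at most $K$ in $t$, so bounds at $K+1$ fixed points control it on $[0,1]$. This proves the following.

***Theorem 1: fitness is determined by ancestry.*** *There is $\rho=O(\sqrt{N\log N})$, independent of the centers and heights, with this property. If $y,y'$ are conditionally independent descendants with ancestries $s,s'$, then with probability at least $1-N^{-d}$,*
$$\Big|H\big((1-t)y+ty'\big)-H(m)-\sum_i\big((1-t)s_i+ts_i'\big)^Kh_i\Big|\le\rho\qquad(0\le t\le1).$$
*On the same event, the bound holds when $y$, $y'$ or both are replaced by any of their neighbors.*

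We take $\rho$ to be an integer so large that $|H(x)-H(\mathrm Ex)|<\rho$ under every product distribution, except with probability $N^{-d-2}$.

### 3.2 A switch made of backcrosses

Set $\Lambda=5(20K)^K$, fix a power $\delta\le1/\Lambda$ of $1/2$, and from now on put $h=4\rho/\delta$. For an input $w$, a *decoy* $B$ and a *donor* $y$, define
$$w_0=w,\qquad w_n=\mathrm{best}\big(B,\mathrm{mix}_\delta(w_{n-1},y)\big),\qquad \mathrm{Sw}(w;B,y)=w_N .$$
We say that $B$ *resists* $y$ if $H((1-\delta)B+\delta y)\le H(B)-\rho$.

Suppose that $B$ resists $y$. Put $t_n=1-(1-\delta)^n$ and $\phi(t)=H((1-t)w+ty)$. Run a second chain $\tilde w_n$ with the same coins and no selection. It has independent coordinates with mean $(1-t_n)w+t_ny$. Except with probability $2N^{-d-1}+N(1-\delta)^N$, the following all hold:

- $|H(\tilde w_n)-\phi(t_n)|<\rho$ for every $n$;
- the coins of each step, applied to $B$ and $y$, give a state less fit than $B$;
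- $\tilde w_N=y$.

Then $w_n$ follows $\tilde w_n$ until it first loses to $B$, and equals $B$ from that step on. Therefore:

***Theorem 2: the switch.*** *Suppose that $B$ resists $y$. For every input $w$, with probability at least $1-N^{-d}$:*

*(a) $\mathrm{Sw}(w;B,y)$ is either $B$ or $y$;*

*(b) it is $y$ if $\phi\ge H(B)+\rho$ on $[0,1]$;*

*(c) it is $B$ if $\phi(t_n)\le H(B)-\rho$ for some $1\le n\le N$, and in particular if $w=B$.*

To check these conditions, call $\sum_is_i^Kh_i/h$ the *level* of a mixture with ancestry $s$. On the events of Theorem 1, a level difference of at least $\delta$ gives a fitness difference of at least $2\rho$. If $y,y'$ have levels $\ell,\ell'$ and no common ancestor, then $(1-t)y+ty'$ has level $\ell(1-t)^K+\ell't^K$. We need three inequalities:
$$4(1-\delta)^K+\Lambda\delta^K\le4-3\delta, \tag{7}$$
$$\Lambda(1-t)^K+5t^K\ge4.75\qquad(0\le t\le1), \tag{8}$$
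$$6(1-t)^K+6t^K\le3.12\qquad(0.5\le t\le0.6). \tag{9}$$
For (8), use the first term when $t\le1-1/(20K)$ and the second otherwise. Note that some $t_n$ lies in $[0.5,0.6]$. By (7), a decoy of level 4 resists an unrelated donor of level at most $\Lambda$.

### 3.3 Boolean circuits

For now, suppose that four founders $B,U,U',A$ are drawn independently from
$$\nu(0,4h),\qquad\nu(0,5h),\qquad\nu(0,6h),\qquad\nu(0,\Lambda h).$$
Section 3.6 removes this supposition. With probability $1-o(1)$, the conclusion of Theorem 1 holds for all pairs of them, and $B$ resists the other three.

Encode 0 by $B$ and 1 by $A$. Then $\mathrm{best}$ computes OR. The map $\mathrm{Sw}(\,\cdot\,;B,A)$ fixes both codes and sends every other state to one of them. We call it *cleaning*. Define
$$\mathrm{Test}(w)=\mathrm{Sw}\big(\mathrm{Sw}(w;B,U);B,A\big).$$
Call $w$ *foreign* if it satisfies condition (c) for the inner switch. Except with probability $2N^{-d}$, Test returns a code. It returns 0 on a foreign state, and by (8) it returns 1 on $U$ and its neighbors. By (9), $U'$ is foreign. Hence
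$$\mathrm{NOT}(w)=\mathrm{Test}\big(\mathrm{best}(\mathrm{Sw}(w;B,U'),U)\big)$$
computes negation. Its three steps act as $B\mapsto B\mapsto U\mapsto A$ and $A\mapsto U'\mapsto U'\mapsto B$.

Long computations need smaller errors. A *bundle* is a group of $n=2N^2+1$ nodes. It *carries* a bit if more than half of its nodes equal the code of that bit. To apply a gate to bundles, compute each output node separately: clean all input nodes, take the majority in each bundle, and apply the gate.

One output node uses $O(N^4)$ switches and errs with probability below $1/10$. These errors are independent given the inputs, so the output bundle is wrong with probability at most $2^n10^{-n/2}\le e^{-N^2/2}$. Thus any circuit with $2^{O(N)}$ gates runs correctly with probability $1-o(1)$, at polynomial cost per gate.

Because of the cleaning, the OR of a bundle carrying 1 and an *arbitrary* bundle also carries 1, with the same error bound.

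### 3.4 Reading a state

We first build an equality test for members of $\mathcal U=\{U,U^1,\dots,U^N\}$. It detects unequal members by finding a foreign state whose fitness lies between theirs. Write $\nu=\nu(0,5h)$ and $\Delta=N^{-L-3}$.

**The fitness values are separated.** Here only, we average over $F$ and use (R3). By stability, we may draw $U$ from the version of $\nu$ defined by $F'$, with total variation error $o(1)$. Then $U$ is independent of the $w_S$.

Any two members of $\mathcal U$ differ in some monomial of order $\alpha$. Given $F'$ and $U$, their fitness difference is therefore Gaussian with standard deviation at least $N^{-L}$. A union bound shows that all these differences exceed $\Delta$ in absolute value with probability $1-o(1)$. By Markov's inequality, this also holds conditionally on $F$, for all $F$ outside an event of probability $o(1)$. Fix such an $F$.

**Foreign states lie between these values.** Let $\pi$ be the law of $H$ under $\nu$, which is supported in $[-LN,LN]$. Call $t$ *thin* if $\pi([t,t+\Delta))\le\tau$, where $\tau=N^{-L-6}$. The thin points in a half-open interval of length $\Delta$ have total mass at most $\tau$, as one sees by letting $t$ decrease to their infimum. So all thin points together have mass $O(N\tau/\Delta)=O(N^{-2})$.

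By (4), the law of each $U^j$ has density at most 3 with respect to $\nu$. Hence, with probability $1-O(1/N)$, no member of $\mathcal U$ has thin fitness.

By Theorem 1, (9) and Markov's inequality, with probability $1-o(1)$ over the four founders, the non-foreign states have $\nu$-mass at most $N^{1-d}\le\tau/2$. Consequently, for all $y,y'\in\mathcal U$ with $H(y)<H(y')$, the set
$$\{R\ \text{foreign}:\ H(y)\le H(R)<H(y')\} \tag{10}$$
has $\nu$-mass at least $\tau/2$. Since $h^2/N=O(\log N)$, (5) and the Cauchy–Schwarz inequality give it uniform measure at least $N^{-C_1}$ for a constant $C_1$.

**The equality test.** Given nodes $y,y'$ with values in $\mathcal U$, draw $N^{C_1+1}$ founders $R$. For each $R$, form $w=\mathrm{best}(R,y)$ and $w'=\mathrm{best}(R,y')$, and build one bundle. Each node of this bundle runs its own $N$ Tests on $w$ and $N$ Tests on $w'$. It returns 1 exactly when the two counts of 1s differ by more than $N/2$.

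If $y=y'$, then $w=w'$ for every $R$, so the two counts are independent and have the same binomial law. Each node returns 0 with probability at least $0.9$, and all bundles carry 0.

If $y\ne y'$, say $H(y)<H(y')$, then some $R$ lies in (10) except with probability $e^{-N}$. For that founder $w=R$ and $w'=y'$, so its bundle carries 1.

The OR of the bundles therefore decides equality, with error at most $2e^{-N}$.

**Sequencing.** Form one list $\mathcal L_p(U)$ as a dictionary. Using equality tests, a circuit numbers its distinct entries other than $U$ in order of first appearance. This numbers the coordinates.

For any node $y$, compare the entries of $\mathcal L_p(U,y)$ with the dictionary. By (3), this reveals where $y$ differs from $U$. We obtain bundles carrying the coordinates of $g_0^{-1}y$, where the symmetry $g_0$ depends only on $U$ and the dictionary. If the dictionary violates (3), define $g_0$ arbitrarily. With $p$ a sufficiently small inverse polynomial, any prescribed polynomial number of nodes are all sequenced correctly with probability $1-o(1)$.

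### 3.5 Writing a state

Let $z$ be a fixed state. Suppose that the circuit knows $z$, and knows the order-$K$ coefficients within $N^{-K-4}$, in the coordinates it uses for sequencing. We breed a state close to $z$. The route may run downhill, so the two codes must travel along it.

Put $m_k=(1-\kappa)kz/N$ and $(B_0,A_0)=(B,A)$. For $1\le k\le N$, the circuit uses random bits in its wiring to sample descriptions of independent states
$$A_k\sim\nu(m_k,\Lambda h),\qquad P_k,\,P_k'\sim\nu(m_k,2^{K+1}h).$$
By stability, these $3N$ samples may be treated as exact, with total variation error $o(1)$. Once $P_k$ and $P'_k$ exist as nodes, set $B_k=\mathrm{cross}(P_k,P_k')$. Its level is $2\cdot2^{-K}\cdot2^{K+1}=4$. Successive centers are within distance 1, so Theorem 1 applies across successive stages.

**Transporting a bit.** By (7), $B_k$ resists $A_k$. The map $\mathrm{Sw}(\,\cdot\,;B_k,A_k)$ sends $A_{k-1}$ to $A_k$ by (8). It sends $B_{k-1}$ to $B_k$ by (7) and condition (c) with $n=1$. Hence, once stages $0,\dots,k$ exist, any bundle can be reduced to its majority and converted into the code $(B_k,A_k)$.

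**Building the next stage.** Let $Y$ be one of $A_{k+1},P_{k+1},P'_{k+1}$. Its level lies between 8 and $\Lambda$. The circuit gives each coordinate an independent uniform time in $\{1/D,2/D,\dots,1\}$, where $D\in[N^4,2N^4]$ is a power of 2. The times are distinct except with probability $N^{-2}$.

Let $Y_t$ agree with $Y$ at the coordinates whose time is at most $t$, and with $A_k$ elsewhere. This is a path from $A_k$ to $Y$ with at most $N$ single flips. Each $Y_t$ is a descendant of $(A_k,Y)$ with ancestry $(1-t,t)$.

By (8), every mixture of $A_k$ and $Y$ has level in $[4.75,\Lambda]$. Apply Theorem 1 to $(A_k,Y_t)$ and $(B_k,Y_t)$ for all $D+1$ values of $t$. For every $y$ on the path or adjacent to it, Theorem 2 then gives
$$\mathrm{Sw}(A_k;B_k,y)=y,\qquad \mathrm{Sw}(B_k;B_k,y)=B_k, \tag{11}$$
and moreover $H(y)>H(B_k)$.

Suppose that the current point $x$ of the path exists as a node. Form $\mathcal L_p(x)$ with $N^{-6}/2\le p\le N^{-6}$, and sequence its entries $y_i$. The circuit assigns bit 1 to the first entry equal to the next point of the path, and bit 0 to the others. Transport these bits to nodes $b_i\in\{B_k,A_k\}$. By (11), the best of the states $\mathrm{Sw}(b_i;B_k,y_i)$ is the next point. After $N$ such steps, some of which may be idle, $Y$ exists as a node.

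**Errors.** There are $3N^2$ steps in all, each with a list of length $O(N^7)$ that fails with probability $O(N^{-3})$. Theorem 1 is used $O(N^5)$ times. Reducing bundles, transporting bits and applying (11) take $O(N^{13})$ switches. Since $d>14$, the total error probability is $o(1)$.

Finally, by (4), each coordinate of $A_N$ differs from that of $z$ with probability at most $7\kappa/8$, independently given $v$. So $A_N$ is within Hamming distance $\kappa N$ of $z$ with probability $1-o(1)$.

### 3.6 Total computational cost

Given a solver with $T$ gates, we assemble a *module*. It draws founders $y_1,\dots,y_{N^L}$ and forms the lists $\mathcal L_p(y_i)$ with $p$ of order $N^{-L-4}$. It forms $\mathrm{best}(y,y')$ for all ordered pairs of entries, and sequences all these nodes. To every sequenced state it applies $g_1^{-1}$, where $g_1$ is a uniform symmetry stored in the wiring. This produces a survey of $F\circ g$ with $g=g_0g_1$. The module runs the solver and then performs Section 3.5.

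Since $g_1$ is uniform, $g$ is uniform and independent of all founders and crossover coins. Condition on $g$, the $y_i$ and the solver, and suppose that they give a successful run. This fixes $z$ and leaves the laws of all other founders, coins and sampling bits unchanged. The preceding sections then show that the module returns a state within distance $\kappa N$ of $z$ with conditional probability $1-o(1)$.

Thus, if the solver attains $\theta$, the module succeeds with probability $q\ge N^{-L}/2$. Now let $B,U,U',A$ be ordinary founders. By (5) and the Cauchy–Schwarz inequality, the success probability is still at least
$$q^2e^{-Ch^2/N}\ge N^{-C_2}.$$
We run $N^{C_2+1}$ independent modules and select the best output. By (R1), a successful module has cost at most $\theta+2L\sqrt{\kappa N}$.

To reach $z$ itself, append to each module copies of $\mathrm{mix}_{2\kappa}(A_N,R)$ with fresh founders $R$. In a successful module, each copy equals $z$ with probability at least $\kappa^{\kappa N}(1-\kappa)^N$. Choosing $\kappa$ small proves the following.

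***Theorem 3: universality of selection and crossover.*** *For $K\ge2$, $L$ and $\varepsilon>0$ there is a constant $C$ with this property. Every solver with $T\le5^N$ gates can be converted into a pedigree of size at most $N^CT$, whose wiring does not depend on $F$. Let $F$ be $L$-regular of order $K$. For all $F$ outside an event of probability $o(1)$, and every $\theta$ that the solver attains on $F$, the pedigree returns a state with*
$$F\le\theta+\varepsilon\sqrt N$$
*with probability at least $1-e^{-N}$. A pedigree of size at most $N^C(T+2^{\varepsilon N})$ achieves $F\le\theta$ in the same sense.*

## 4 Applications and results

### 4.1 Gaussian cost functions

Let $F$ satisfy (1). Suppose that a randomized circuit with $T$ gates reads binary digits of the coefficients and, with probability $1-o(1)$, returns a state of cost at most $\min F+\Gamma_N$. We may assume $T\le4^N$, since random search of that size finds the minimum. We convert the circuit into a solver. As $F\circ g$ has the same law as $F$, we omit $g$.

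Supplementary Methods S1 constructs polynomially many *decoders*, each of polynomial size. With probability $1-o(1)$, one of them turns the survey into estimates satisfying $|\hat a_S-a_S|\le N^{-5K-2}$ for all $S$. The solver guesses a decoder uniformly. It gives the circuit the coefficients
$$\sqrt{1-\eta^2}\,\hat a_S+\eta\,\sigma_{|S|}\xi_S,\qquad\eta=N^{-3K-1},$$
or zero when $\sigma_{|S|}=0$. The $\xi_S$ are independent standard normal variables drawn in advance. Each $\hat a_S$ has polynomially many possible values, so every digit read by the circuit comes from a table of polynomial size.

Suppose that an accurate decoder is used. Given $F$ and the survey, this input is within total variation distance $O(1/N)$ of
$$a'_S=\sqrt{1-\eta^2}\,a_S+\eta\,\sigma_{|S|}\xi_S .$$
The vector $a'$ has the same law as $a$, and $\sum_S|a_S'-a_S|\le N^{-2K-1}$ with probability $1-o(1)$. The returned state therefore has cost at most
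$$\theta=\min F+\Gamma_N+2N^{-2K-1}$$
with probability $1-o(1)$. The guess costs only a polynomial factor. By Markov's inequality, for a sufficiently large $L$ the solver attains $\theta$ on all $F$ outside an event of probability $o(1)$.

For $\Gamma_N=0$ we use the isolation argument of [14]. Suppose that some cost lies in $(\min F,\min F+t]$. Then, for some $S$ with $\sigma_{|S|}>0$, the minima over $x_S=1$ and over $x_S=-1$ differ by at most $t$. Given the other coefficients, this confines $a_S$ to an interval of length $t$. The event thus has probability at most $N^{2K}t$, which vanishes for $t=2N^{-2K-1}$. Theorem 3 now gives:

***Theorem 4: computational cost for Gaussian cost functions.*** *Fix $K\ge2$ and $\gamma,\varepsilon>0$, and let $F$ satisfy (1). Suppose that a randomized circuit with $T$ gates, reading the coefficients, finds a state of cost at most $\min F+\Gamma_N$ with probability $1-o(1)$. Then a pedigree of size at most $N^CT$, with $C=C(K,\gamma,\varepsilon)$, finds a state of cost at most*
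$$\min F+\Gamma_N+\varepsilon\sqrt N$$
*with probability $1-o(1)$. If $\Gamma_N=0$, a pedigree of size at most $N^C(T+2^{\varepsilon N})$ finds an exact global minimum with probability $1-o(1)$.*

Let $\lambda_{\rm ped}$ be the infimum of the $\lambda\ge1$ for which pedigrees of size $O(\lambda^N)$ find a global minimum with probability $1-o(1)$. Let $\lambda^{\rm app}_{\rm ped}$ be the supremum over $\varepsilon>0$ of the corresponding infimum for accuracy $\varepsilon\sqrt N$. Define $\lambda_{\rm circ}$ and $\lambda_{\rm circ}^{\rm app}$ likewise for circuits.

Theorem 4 bounds the bases for pedigrees by those for circuits. Conversely, a union bound shows that, with probability $1-o(1)$, all unequal costs differ by at least $2^{-3N}$. Almost surely, equal costs occur only when all monomials with nonzero variance agree. A circuit reading $4N$ binary places of each coefficient can thus execute any pedigree with polynomial overhead.

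For $K=2$ and $\sigma_1\le\sigma_2$, the linear part of $F$ is uniformly $O(1)$ with high probability, and the rest is the Sherrington–Kirkpatrick model. Montanari [2, Theorem 2] reaches a fraction $1-\varepsilon$ of its optimum in $C(\varepsilon)N^2$ operations, with probability $1-o(1)$. He assumes that the Parisi measure has support $[0,q_\beta]$ at all sufficiently large inverse temperatures $\beta$. Lopatto [3] proved this for every $\beta>1$. The algorithm uses a bounded number of matrix–vector products and coordinatewise Lipschitz maps, followed by sequential rounding. Inverse-polynomial precision therefore suffices, and it has polynomial-size circuits. Hence:

***Theorem 5: the optimal base.*** *For Gaussian cost functions of fixed order $K\ge2$ satisfying (1),*
$$\lambda_{\rm ped}=\lambda_{\rm circ},\qquad\lambda_{\rm ped}^{\rm app}=\lambda_{\rm circ}^{\rm app}.$$
*If $K=2$ and $\sigma_1\le\sigma_2$, then for every fixed $\varepsilon>0$ a pedigree of polynomial size reaches $\min F+\varepsilon\sqrt N$ with probability $1-o(1)$.*

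### 4.2 Comparison with selection and mutation

In an *asexual pedigree*, crossover nodes are replaced by mutation nodes. Each flips the coordinates of one earlier state independently, at its own preset rate in $[0,1/2]$. This covers tournament selection with any preset population structure and schedule of such rates. Exponential advantages of crossover on designed functions are known [15]. The following example shows that Theorem 3 fails for asexual pedigrees.

Let $N$ be divisible by 3, and put $\bar x=\sum_ix_i/N$ and $f(t)=2t^3-t$. Define
$$H(x)=Nf(\bar x)+\frac1{100}\sum_{j\le N/3}x_{3j-2}x_{3j-1}x_{3j}+N^{-2}\sum_iw_ix_i, \tag{12}$$
where the $w_i$ are independent standard normal variables. In multilinear form, this function is regular of order 3. We work on the event $\max_i|w_i|\le\sqrt N$. The optimum is then the all-ones state, with fitness at least $N$. A valley of depth proportional to $N$ separates it from typical founders.

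A survey identifies this state. Whenever $|\bar y|\le0.1$, flipping coordinate $i$ improves $y$ exactly when $y_i=1$.

A survey also identifies the triples. Let $\chi_i$ be the product of $y$ over the triple containing $i$. If $y_i=y_j=1$, then
$$H(y^i)-H(y^j)=-0.02(\chi_i-\chi_j)-2N^{-2}(w_i-w_j).$$
The sign is constant when $i$ and $j$ share a triple. Otherwise, a uniform $y$ exhibits each sign with probability at least $1/16$. A polynomial-size solver thus recovers the optimum and all third-order coefficients, and Theorem 3 applies. Together with the lower bound in Supplementary Methods S2, this gives:

***Theorem 6: crossing a valley.*** *For the function (12) and every fixed $\varepsilon>0$, a pedigree of polynomial size reaches fitness $(1-\varepsilon)\max H$ with probability $1-o(1)$. Every asexual pedigree of size at most $\exp(10^{-5}N)$ stays below $0.3\max H$ with probability $1-o(1)$.*

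## 5 Discussion and conclusion

The regression of offspring toward the mean is usually counted as the price of crossover. Here it supplies two things that selection cannot. It lets a worse state resist a better one, which gives the switch. It also produces each new decoy below its own parents, which lets the construction move downhill. Both uses require epistasis: for $K=1$, fitness is linear along segments, and no state resists a better donor.

The results have limits. The exponent $C$ is very large and depends on $K$ and on the accuracy, so the construction is not a practical method. Orders growing with $N$ are not covered. Theorem 5 equates the optimal bases but does not evaluate them for $K\ge3$. It shows that an exponential lower bound for all pedigrees on these functions would be an exponential lower bound for Boolean circuits.

In summary, on Gaussian cost functions satisfying (1), random initialization, two-parent crossover and survival of the better state achieve the best exponential rate available to any circuit. Neither gradient descent nor a mixture of many parents can improve on that rate.

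## Supplementary Methods

### S1. Recovery of the coefficients from comparisons

Let $F$ satisfy (1), and fix an integer $b\ge1$. We construct polynomially many decoders such that, with probability $1-o(1)$, one of them recovers every coefficient within $N^{-b}$. Ranks determine values once the histogram of $F$ is known, and we show that a bounded number of parameters describe this histogram.

Each $F(x)$ is standard normal, with correlations $\varrho(x,y)=\sum_S\sigma_{|S|}^2x_Sy_S$. For independent uniform $x,y$,
$$\mathrm E\varrho^2=\sum_S\sigma_{|S|}^4\le1/N .$$
Hypercontractivity [16, Theorem 9.21] states that $\|P\|_k\le(k-1)^{K/2}\|P\|_2$ for $k\ge2$ and every polynomial $P$ of degree at most $K$ on $X$. Applied in the variables $x_iy_i$, it gives $\mathrm E|\varrho|^k=O(N^{-k/2})$ for fixed $k$.

Expand $\mathbf 1\{u\le t\}=\sum_je_j(t)\mathrm{He}_j(u)$ in orthonormal Hermite polynomials, so that $\sum_je_j(t)^2\le1$. Put
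$$\Phi_F(t)=\mathrm{Prob}_x[F(x)\le t],\qquad\mu_j=\mathrm E_x\mathrm{He}_j(F(x)).$$
Over the coefficients, the $\mu_j$ are orthogonal and $\mathrm E\mu_j^2=\mathrm E\varrho^j$. Therefore
$$\mathrm E\Big(\Phi_F(t)-\sum_{j<k}e_j(t)\mu_j\Big)^2\le \mathrm E|\varrho|^k=O(N^{-k/2}). \tag{13}$$
Also $\mu_0=1$ and $\mu_1=0$, while $|\mu_j|\le1$ for $2\le j<k$ with probability $1-o(1)$.

Set $\zeta=N^{-b-2}$ and $G=\zeta\mathbb Z\cap[-N,N]$. By (R1), all costs lie in $(-N,N)$. For a large fixed $k$, Chebyshev's inequality and a union bound make the difference in (13) at most $\zeta$ throughout $G$, with probability $1-o(1)$.

Take $M=N^{2b+5}$ of the uniform states of the survey. By Hoeffding's inequality, the empirical distribution function $\hat\Phi$ of their costs is within $\zeta$ of $\Phi_F$ on $G$. Round the $\mu_j$ to multiples of $\zeta$. The possible roundings give a deterministic family of $O(\zeta^{-k})$ functions on $G$, one of which is within $(k+2)\zeta$ of $\hat\Phi$.

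For each function in the family, fix, when possible, points $q_1\le\dots\le q_M$ of $G$ whose empirical distribution function is within $(k+2)\zeta$ of it on $G$. For the accurate function such points exist, because the sampled costs rounded upward qualify. The associated decoder sorts the states by cost as $y_{(1)},\dots,y_{(M)}$ and returns
$$\hat a_S=\frac1M\sum_iq_i\,(y_{(i)})_S .$$

The mean absolute difference of two sorted lists equals the $L^1$ distance between their distribution functions. So the accurate decoder satisfies
$$\frac1M\sum_i|q_i-F(y_{(i)})|=O(N\zeta)=O(N^{-b-1}).$$
By Hoeffding's inequality again, $M^{-1}\sum_iF(y_i)(y_i)_S$ is within $N^{-b-1}$ of $a_S$ for all $S$, with probability $1-o(1)$. Thus $|\hat a_S-a_S|\le N^{-b}$ for large $N$. ∎

### S2. Lower bound for asexual pedigrees

Realize each mutation by flipping every coordinate at rate $1/2$ for a time $t$. This gives flip probability $(1-e^{-t})/2$. If $t>N$, replace the node by a founder, with total variation error at most $Ne^{-N}$. We show that no trajectory enters $Z=\{\bar x\ge1/4\}$.

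Put $D_j=H(x^j)-H(x)$, $u=10^{-3}$ and $\Psi=e^{-uH}$. From (12),
$$|D_j|\le11,\qquad \tfrac12\sum_jD_j\ge N(\bar x-6\bar x^3-0.01)-O(1).$$
The generator $\mathcal G$ of the flips satisfies $\mathcal G\Psi=\frac12\Psi\sum_j(e^{-uD_j}-1)$.

If $\bar x\le-0.7$ or $0.1\le\bar x<1/4$, then $\frac12\sum_jD_j\ge0.08N$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$\mathcal G\Psi\le N\Psi(-0.08u+60.5u^2)\le0 .$$
If $-0.7\le\bar x\le0.1$, then $H\ge-0.11N$. Hence $\mathcal G\Psi\le Ne^{0.11uN}$ everywhere outside $Z$. At the moment a trajectory first enters $Z$, we have $H\le-0.21N$.

Let $x^{(k)}$ be the $k$-th node. Let $E_k$ be the event that the first $k$ nodes and their mutation trajectories avoid $Z$. We claim that
$$\mathrm E\big[\Psi(x^{(k)})\mathbf 1_{E_k}\big]\le kN^2e^{0.11uN}. \tag{14}$$
For a founder, $\mathrm EH=0$, and the bounded differences inequality gives $\mathrm E\Psi\le e^{121u^2N/8}\le e^{0.11uN}$. At a selection node, $\Psi$ is at most its value at either input. At a mutation node, stop the trajectory when it enters $Z$. By Dynkin's formula and induction, the expectation of $\mathbf 1_{E_{k-1}}\Psi$ at the stopped point is at most the right side of (14). This proves the claim.

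The stopped bound also shows that, for a mutation node,
$$\mathrm{Prob}[E_{k-1}\setminus E_k]\le kN^2e^{-0.1uN}.$$
For a founder this probability is at most $e^{-N/32}$, and for a selection node it is zero. Summing over at most $\exp(10^{-5}N)$ nodes gives $o(1)$.

Outside $Z$ we have $f(\bar x)\le f(-1/\sqrt6)<0.273$, and so $H\le0.28N<0.3\max H$. ∎
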